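# The Time–Approximation Trade-off of F-measure Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much time is needed to minimize a ratio $f/g$ within a factor $\alpha$, where $f$ is a coverage function on $n$ objects and $g$ is monotone submodular. F-measure maximization is the main example. We prove unconditionally that the sum-of-squares hierarchy needs degree $n/\alpha^{4+\varepsilon}$, even if every object contains a bounded number of weighted words. For all such instances, we give a deterministic algorithm, NestRatio, that achieves the factor $\alpha$ in time $N^{O(1+n/\alpha^{4-\varepsilon})}$, where $N$ is the number of objects and words. The exponents match over the whole range from large constant $\alpha$ to $\alpha\approx n^{1/4}$. Both results carry over to Red-Blue Set Cover.

## 1 Introduction

Ratios of set functions arise whenever a cost is weighed against a benefit. Bai *et al.* [2016] gave an $O(\sqrt n\log n)$-approximation for the ratio of two monotone submodular functions. Qian *et al.* [2017] sharpened the analysis of the greedy algorithm GreedRatio, and proposed the anytime algorithm PORM in order to turn additional time into better solutions. The application in both papers is F-measure maximization. The general guarantee of PORM, however, is the same as that of GreedRatio. This leaves open how much additional time can achieve in the worst case.

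Value-oracle lower bounds do not answer this question, because an F-measure instance is an explicit graph. The closest results concern Red-Blue Set Cover [Carr *et al.*, 2000]. Chlamtáč *et al.* [2023] gave an $\tilde O(n^{1/3})$-approximation for it and for its partial version. They also proved $n^{1/4-\varepsilon}$ hardness under the Hypergraph Dense-vs-Random conjecture, by a reduction from Minimum $k$-Union. For Minimum $k$-Union, Chlamtáč *et al.* [2017] obtained an $n^{1/4+\varepsilon}$-approximation, and a gap of $n^{1/4-O(\varepsilon)}$ for $O(\varepsilon\log n/\log\log n)$ rounds of Sherali–Adams. Related sum-of-squares (SoS) lower bounds are known for Densest $k$-Subgraph [Bhaskara *et al.*, 2012; Jones *et al.*, 2023].

We show that the relevant quantity is $n/\alpha^4$. Call the largest number of words in an object the *width* of the instance. Our main results are that, for bounded width,

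- SoS of degree $n/\alpha^{4+\varepsilon}$ cannot approximate the F-measure within a factor $\alpha$ (**Theorem 1**). In particular, a gap of $n^{1/4-\varepsilon}$ survives up to degree $n^{\Omega(\varepsilon)}$, without any conjecture.
- NestRatio achieves the factor $\alpha$ in time $N^{O(1+n/\alpha^{4-\varepsilon})}$, for every monotone submodular $g$ (**Theorem 2**).

The degree-$d$ SoS relaxation has size $N^{O(d)}$, so the two results describe the same curve. The lower bound concerns SoS and the hierarchies that it subsumes, rather than all algorithms. The upper bound requires bounded width.

## 2 Minimizing Ratio of Coverage and Submodular Functions

We are given a bipartite graph between a set $V$ of $n$ objects and a set $W$ of words, with positive rational word weights $\mu$. Let $N=|V|+|W|$. For $X\subseteq V$, let $\Gamma(X)$ be the set of words contained in the objects of $X$. For $U\subseteq W$, let $\Gamma^{-1}(U)$ be the set of objects containing a word of $U$. Every object contains at least one word, and the width is $\max_v|\Gamma(v)|$. A word of integer weight is equivalent to that many unweighted copies, so in an unweighted instance the width counts such copies once.

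**Definition 1** (The General Problem). *Given $b\ge0$, the function $f(X)=b+\mu(\Gamma(X))$, and a value oracle for a monotone submodular $g$ with $g(\emptyset)=0<g(V)$, minimize $f(X)/g(X)$ over all $X$ with $g(X)>0$.*

We write $OPT$ for the minimum and $g(X\mid L)=g(X\cup L)-g(L)$.

**Definition 2** (F-measure Maximization). *Given target words $O\subseteq W$, maximize*
$$F(X)=\frac{2\mu(\Gamma(X)\cap O)}{\mu(O)+\mu(\Gamma(X))}.$$

Minimizing $1/F$ is a special case of Definition 1. In *Red-Blue Set Cover*, one must cover all of $O$ while minimizing $\mu(\Gamma(X)\setminus O)$.

Width two already defeats GreedRatio. Take $k$ targets of weight 1, each contained in two objects. One of them also has a private word of weight $k$, and the other also has a word of weight $k+1$ that is shared across all targets. GreedRatio selects only objects of the first kind and gets $F<2/k$, whereas those of the second kind give $F\ge1/2$.

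## 3 The Sum-of-Squares Method

Some $X$ has $F(X)\ge\varphi$ if and only if the following system is solvable:
$$
\begin{aligned}
&x_v^2=x_v,\qquad y_w^2=y_w,\qquad x_v(1-y_w)=0\quad(w\in\Gamma(v)),\\
&y_o\le\sum_{v:\,o\in\Gamma(v)}x_v\quad(o\in O),\\
&2\sum_{o\in O}\mu(o)y_o\ge\varphi\Big(\mu(O)+\sum_{w\in W}\mu(w)y_w\Big).
\end{aligned}\tag{1}
$$

**Definition 3** (Pseudo-expectation). *A degree-$d$ pseudo-expectation for (1) is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $d$, with $\tilde{\mathbb E}[1]=1$, that satisfies the following whenever the argument has degree at most $d$: $\tilde{\mathbb E}[h^2]\ge0$; $\tilde{\mathbb E}[ph]=0$ for each equation $p=0$; and $\tilde{\mathbb E}[ph^2]\ge0$ for each inequality $p\ge0$.*

If such a functional exists, degree-$d$ SoS cannot rule out the value $\varphi$.

**Theorem 1.** *For every $\varepsilon>0$ there are constants $r$ and $\alpha_0$ with the following property. For all $\alpha\ge\alpha_0$ and all integers $d\ge2$, there is an F-measure instance with integer weights, width $r+1$ and at most $d\alpha^{4+\varepsilon}$ objects, such that every $X$ has $F(X)<2/(3\alpha)$, while (1) with $\varphi=2/3$ has a degree-$d$ pseudo-expectation.*

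The proof idea is to encode a random system of constraints, each saying that $r$ values over a finite field lie on a line. Objects are lines, and non-target words are assignments of a value to a variable. Constraints from linear codes were used for integrality gaps by Tulsiani [2009] and Bhaskara *et al.* [2012]. We also multiply every occurrence of a variable by a random coefficient. This makes cancellations rare, an effect quantified for sparse linear equations by Kocurek and Manohar [2025], and it allows enough constraints to reach the exponent 4.

**The instance.** Choose $\eta\le1/4$ such that $1/\eta$ is an integer and $4/(1-2\eta)<4+\varepsilon$. Let $r=2+2/\eta$, and let $q$ be the least prime that is at least $(6r\alpha)^{1/(1-2\eta)}$. Put
$$L=3rd/\eta,\qquad t=Lq,\qquad k=L\lfloor q^{2-2\eta}\rfloor,\qquad \rho=\lfloor k/(rt)\rfloor .$$
For large $\alpha$ we have $q>r$ and $\rho\ge3\alpha$.

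There are $rt$ variables $\xi_{i,j}\in\mathbb F_q$, with $i\in[r]$ and $j\in[t]$. For each *slot* $(C,i)\in[k]\times[r]$, draw $j_{C,i}\in[t]$, $a_{C,i}\in\mathbb F_q\setminus\{0\}$ and $b_{C,i}\in\mathbb F_q$ uniformly and independently. Constraint $C$ says that, for some $(\ell_0,\ell_1)\in\mathbb F_q^2$,
$$a_{C,i}\,\xi_{i,j_{C,i}}+b_{C,i}=\ell_0+\ell_1 i\qquad\text{for all }i\in[r].\tag{2}$$

Each constraint $C$ has a target word $o_C$ of weight 1. The non-target words are the triples in $[r]\times[t]\times\mathbb F_q$, each of weight $\rho$. The objects are the triples $(C,\ell_0,\ell_1)$. Such an object contains $o_C$ and the $r$ words
$$\big(i,\ j_{C,i},\ (\ell_0+\ell_1i-b_{C,i})/a_{C,i}\big),\qquad i\in[r].$$
By Bertrand's postulate, the number of objects is $kq^2\le Lq^4=O(d\alpha^{4/(1-2\eta)})$. This is at most $d\alpha^{4+\varepsilon}$ for large $\alpha$.

**Lemma 1.** *For large $\alpha$, with probability more than $1/2$, every $X$ that covers $m\ge1$ targets covers more than $m$ non-target words.*

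*Proof.* Let $K=tq=Lq^2$. Fix a set $U$ of $m$ non-target words. The $r$ non-target words of a fixed object are independent, and each is uniform over $K$ possibilities. Hence a fixed constraint has an object with all its non-target words in $U$ with probability at most $q^2(m/K)^r$. Different constraints are independent, so the claim fails for a given $m\le k$ with probability at most
$$\binom km\binom{rK}{m}\big(q^2(m/K)^r\big)^m\le\big(e^2rq^2(m/K)^{r-2}\big)^m\le(e^2r/q^2)^m .$$
The last step uses $m/K\le q^{-2\eta}$. The sum over $m\ge1$ is less than $1/2$ for large $q$. $\square$

Let $\mathcal D=\{z\in\mathbb F_q^r:\sum_iz_i=\sum_i iz_i=0\}$, the orthogonal complement of the space of lines. A nonzero member of $\mathcal D$ has at least three nonzero entries, and at most $q^{J-2}$ members have a given support of size $J\ge3$.

A *combination* is a tuple $z=(z_C)_{C\in[k]}\in\mathcal D^k$. Its *size* $\|z\|$ is the number of nonzero $z_C$. By (2), it yields the equation
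$$\sum_{C,i}z_{C,i}\big(a_{C,i}\xi_{i,j_{C,i}}+b_{C,i}\big)=0,$$
which we write as $\langle u(z),\xi\rangle=c(z)$. The maps $u$ and $c$ are linear. Let $|u|$ denote the number of nonzero coordinates of $u$.

**Lemma 2.** *For large $\alpha$, with probability more than $1/2$, every combination with $1\le\|z\|\le L$ has $|u(z)|>\eta\|z\|$.*

*Proof.* Fix $z$ of size $E\in[1,L]$. Call a slot active if $z_{C,i}\neq0$. The number $J$ of active slots satisfies $3E\le J\le rE$. Group the active slots by their variables, and say that a group *vanishes* if its sum of $z_{C,i}a_{C,i}$ is zero.

Suppose that $|u(z)|\le\eta E$. Let there be $G$ groups, of which $B\le\eta E$ do not vanish. A vanishing group has at least two slots, so $J\ge2G-B$ and
$$J-G\ge(J-B)/2\ge E.\tag{3}$$

To describe such an outcome, mark each active slot as the leader of a vanishing group, the leader of a non-vanishing group, or a follower. There are at most $3^J$ markings. Each of the $J-G$ followers then has at most $E$ possible leaders, since its leader has the same index $i$.

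For a fixed description, all followers have the same variable as their leaders with probability $t^{-(J-G)}$. Independently, the $G-B$ designated sums are zero with probability at most $(q-1)^{B-G}\le2^Jq^{B-G}$. Since $t=Lq$, one marking contributes probability at most
$$(E/t)^{J-G}\,2^Jq^{B-G}=2^Jq^{B-J}(E/L)^{J-G}\le2^Jq^{\eta E-J}(E/L)^E,$$
where the inequality is by (3).

There are at most $\binom kE2^{rE}$ sets of active slots, and each supports at most $q^{J-2E}$ combinations. The probability of a failure of size $E$ is therefore at most
$$\Big(\frac{ek}{E}\Big)^E12^{rE}q^{(\eta-2)E}\Big(\frac EL\Big)^E\le\big(12^r e\,q^{-\eta}\big)^E .$$
The sum over $E\ge1$ is less than $1/2$ for large $q$. $\square$

**Proof of Theorem 1.** Fix an outcome satisfying both lemmas. If $X$ covers $m\ge1$ targets, Lemma 1 gives $F(X)<2m/(\rho m)\le2/(3\alpha)$. Otherwise $F(X)=0$.

We construct the pseudo-expectation by the method of Grigoriev [2001] and Schoenebeck [2008]. Since $rd=\eta L/3$, Lemma 2 gives
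$$\|z\|\le L\ \text{ and }\ |u(z)|\le rd\quad\Longrightarrow\quad\|z\|\le L/3.\tag{4}$$
Call $u$ *determined* if $u=u(z)$ for some $z$ with $\|z\|\le L/3$. This $z$ is unique, by Lemma 2 applied to the difference of two candidates.

Let $\zeta$ be a primitive $q$-th root of unity and $\chi_u(\xi)=\zeta^{\langle u,\xi\rangle}$. Define $\tilde{\mathbb E}[\chi_u]=\zeta^{c(z)}$ if $u$ is determined by $z$, and $\tilde{\mathbb E}[\chi_u]=0$ otherwise.  Extend linearly to all functions of $\xi$. Then $\tilde{\mathbb E}[1]=1$. Real functions get real values, because the values at $u$ and $-u$ are conjugate.

[Positivity] On vectors with $|u|\le rd/2$, write $u\sim u'$ if $u-u'$ is determined. By (4), this is an equivalence relation. In each class, fix a representative $u_0$ and let $z_u$ determine $u-u_0$. By (4) again, $z_u-z_{u'}$ determines $u-u'$ whenever $u\sim u'$. Thus every real function $h=\sum_{|u|\le rd/2}h_u\chi_u$ satisfies
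$$\tilde{\mathbb E}[h^2]=\sum_{\text{classes }\mathcal K}\Big|\sum_{u\in\mathcal K}h_u\zeta^{c(z_u)}\Big|^2\ge0 .$$

[Constraints] Let $z$ be supported on one constraint $C$, and let $|u|\le rd-r$. By (4), $u$ is determined if and only if $u+u(z)$ is. In both cases,
$$\tilde{\mathbb E}[\chi_u\chi_{u(z)}]=\zeta^{c(z)}\,\tilde{\mathbb E}[\chi_u].$$
The indicator $\mathbf 1_C$ that $C$ holds is the average of $\zeta^{-c(z)}\chi_{u(z)}$ over all such $z$. Hence
$$\tilde{\mathbb E}[(\mathbf 1_C-1)\chi_u]=0\qquad\text{for }|u|\le rd-r.\tag{5}$$

[Substitution] Let $x_{(C,\ell_0,\ell_1)}$ be the indicator of (2) for that line. Let $y_{(i,j,s)}$ be the indicator of $\xi_{i,j}=s$, and let $y_{o_C}=1$. A polynomial of degree $d'$ in $x,y$ becomes a linear combination of characters with $|u|\le rd'$, so positivity carries over.

The equations in (1) hold pointwise. The sum of $x_v$ over the objects containing $o_C$ is $\mathbf 1_C$, so by (5) the target inequalities hold as equations under $\tilde{\mathbb E}$. Finally, $\sum_w\mu(w)y_w=k+\rho rt\le2k$ pointwise. The last constraint of (1) thus becomes the true numerical inequality $2k\ge\frac23(2k+\rho rt)$. $\square$

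## 4 The NestRatio Method

NestRatio pays for groups of words in advance. Inside one purchase it tries further purchases recursively, and it keeps a purchase only if the objects selected inside it repay its cost.

Fix a width bound $r$ and $\varepsilon\in(0,1)$. We use the following constants.

- Choose $\beta$ with $1/4<\beta<1/(4-\varepsilon/2)$.
- Put $\sigma_0=0$ and $\sigma_{j+1}=\beta/(1-\sigma_j)$, stopping at the first index $m$ with $\sigma_m\ge1-\beta$.
- Choose $\delta>0$ with $\beta+2\delta m<1/(4-\varepsilon/2)$.
- Put $e_m=1$, $e_j=(e_{j+1}+4)(\lceil1/\delta\rceil+1)$ for $j<m$, and $\ell=e_0$.

The index $m$ exists because, before stopping, $\sigma_{j+1}<1$ and
$$\sigma_{j+1}-\sigma_j=\frac{\beta-\sigma_j(1-\sigma_j)}{1-\sigma_j}\ge\beta-\frac14 .$$
This inequality is the source of the exponent 4.

For a desired factor $\alpha$, assumed large in terms of $r$ and $\varepsilon$, put
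$$\nu=\alpha^{4-\varepsilon/2},\quad R=\lceil n/\nu\rceil,\quad \Lambda=\lceil3\log_2\nu\rceil,\quad M=1+8\Lambda(R-1).$$
Note that $R\le M$ and $R\le n\le R\nu$.

For $A\subseteq V$, let $\deg_A(w)$ be the number of objects in $A$ that contain $w$. For $D>0$, define
$$H_D(A)=\{w:\deg_A(w)\ge D\mu(w)\}.$$
Counting edges gives
$$\mu(H_D(A))\le r|A|/D.\tag{6}$$

**Definition 4** (Candidate Sets). *The family $\mathcal F_0$ consists of $V$ and all sets of at most $rM$ words. The family $\mathcal F_{i+1}$ adds to $\mathcal F_i$:*

- *all unions, intersections and differences of two members on the same side of the graph;*
- *all sets $\Gamma^{-1}(U)$ and $H_D(A)$, for word sets $U$ and object sets $A$ in $\mathcal F_i$, and $D>0$.*

*Let $\mathcal B$ be the family of word sets in $\mathcal F_\ell$.*

For a fixed $A$, there are at most $N$ different sets $H_D(A)$. Since $\ell$ is a constant, $\mathcal B$ can be listed in time $N^{O(M)}$. The procedure is described in Algorithm 1. It is a threshold form of recursive greedy [Charikar *et al.*, 1999; Calinescu and Zelikovsky, 2005].

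**Algorithm 1** NestRatio

**Input:** an instance of Definition 1 of width at most $r$
**Parameter:** the factor $\alpha$
**Output:** a subset of $V$
**Process:**

1. List $\mathcal B$.
2. For all $v,v'\in V$ with $g(v)>0$ and all integers $i$ with $|i|\le\log_2n+3$, run $\mathrm{Search}(m+2,\emptyset,\emptyset)$ with price $p=2^ig(v)/\mu(\Gamma(v'))$.
3. Among the results with $g(X)>0$, return one minimizing $f(X)/g(X)$.

$\mathrm{Search}(h,B,L)$:

1. Let $X=\emptyset$.
2. If $h=0$, scan all $v\in V$. Add $v$ to $X$ if $g(v\mid L\cup X)\ge p\,\mu(\Gamma(v)\setminus B)$.
3. If $h>0$, scan all $B'\in\mathcal B$. Compute $X'=\mathrm{Search}(h-1,B\cup B',L\cup X)$, and add $X'$ to $X$ if $g(X'\mid L\cup X)\ge p\,\mu(B')$.
4. Return $X$.

## 5 Approximation Guarantee of NestRatio

**Theorem 2.** *For every $r$ and $\varepsilon\in(0,1)$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all instances of Definition 1 of width at most $r$, NestRatio finds $X$ with $f(X)/g(X)\le\alpha\cdot OPT$. It uses $N^{O(1+n/\alpha^{4-\varepsilon})}$ arithmetic operations and oracle calls, where the hidden constant depends only on $r$ and $\varepsilon$.*

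The proof idea is to compare with a *nested cost*. Search competes with this cost for every $g$ (Lemma 3). The main work is to show that the nested cost exceeds the coverage cost by a factor of only about $\nu^{1/4}$ (Lemma 8).

Define $\mathrm{cost}_0(Y,B)=\sum_{v\in Y}\mu(\Gamma(v)\setminus B)$ and, for $h\ge1$,
$$\mathrm{cost}_h(Y,B)=\min\sum_i\big(\mu(B_i)+\mathrm{cost}_{h-1}(Y_i,B\cup B_i)\big).$$
The minimum is over all partitions of $Y$ into parts $Y_i$ and all choices $B_i\in\mathcal B$. This cost is subadditive over disjoint unions, and by induction it is at least $\mu(\Gamma(Y)\setminus B)$. It is nonincreasing in $h$, since $\emptyset\in\mathcal B$. By Definition 4,
$$\mathrm{cost}_h(Y,B)=\mu(\Gamma(Y)\setminus B)\qquad\text{if }h\ge1\text{ and }|Y|\le M.\tag{7}$$

**Lemma 3.** *The set $X=\mathrm{Search}(h,B,L)$ satisfies*

*(a) $p\,\mu(\Gamma(X)\setminus B)\le(h+1)\,g(X\mid L)$;*

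*(b) $g(Y\mid L\cup X)\le p\cdot\mathrm{cost}_h(Y,B)$ for every $Y\subseteq V$.*

*Proof.* We use induction on $h$. For $h=0$, summing the acceptance inequalities gives (a). By submodularity, every $v$ has final marginal gain at most $p\,\mu(\Gamma(v)\setminus B)$, which gives (b).

Let $h>0$. Consider the scan of $B'$, and let $L'$ be the current value of $L\cup X$. If $X'$ is accepted, then
$$p\,\mu(\Gamma(X')\setminus B)\le p\,\mu(B')+h\,g(X'\mid L')\le(h+1)\,g(X'\mid L').$$
Summing gives (a).

By induction, every $Y'$ satisfies $g(Y'\mid L'\cup X')\le p\cdot\mathrm{cost}_{h-1}(Y',B\cup B')$. If $X'$ is rejected, then $g(Y'\mid L')$ exceeds this bound by at most $g(X'\mid L')<p\,\mu(B')$. In both cases, submodularity shows that the final $X$ satisfies
$$g(Y'\mid L\cup X)\le p\big(\mu(B')+\mathrm{cost}_{h-1}(Y',B\cup B')\big).$$
Summing over an optimal partition of $Y$ gives (b). $\square$

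Call $(Y,B)$ *$(h,\lambda)$-hard* if $Y\ne\emptyset$ and $\mathrm{cost}_h(Y',B)>\lambda|Y'|$ for every nonempty $Y'\subseteq Y$. Hardness passes to nonempty subsets of $Y$. The next three lemmas give ways of passing to a better-behaved subset.

**Lemma 4.** *Let $(Y,B)$ be $(h,\lambda)$-hard with $h\ge1$, and let $B'\in\mathcal B$ have $\mu(B')\le\lambda|Y|/4$. Then there is $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ such that $(Y',B\cup B')$ is $(h-1,\lambda/2)$-hard.*

*Proof.* Take an inclusion-maximal $Z\subseteq Y$ with $\mathrm{cost}_{h-1}(Z,B\cup B')\le\lambda|Z|/2$. If $|Z|\ge|Y|/2$, then $\mathrm{cost}_h(Z,B)\le\mu(B')+\lambda|Z|/2\le\lambda|Z|$, a contradiction. So $Y'=Y\setminus Z$ is large enough. It is hard by maximality and subadditivity. $\square$

**Lemma 5.** *Let $\emptyset\neq T\subseteq\Gamma(Y)$ and $\theta>0$. One can delete at most $\theta|Y|$ objects from $Y$ so that the remaining set $Y'$ satisfies, for every $P\subseteq T\cap\Gamma(Y')$,*
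$$|\Gamma^{-1}(P)\cap Y|\ge\theta|Y|\,\mu(P)/\mu(T).$$

*Proof.* Take an inclusion-maximal $P_0\subseteq T$ with $|\Gamma^{-1}(P_0)\cap Y|\le\theta|Y|\mu(P_0)/\mu(T)$, and delete $\Gamma^{-1}(P_0)\cap Y$. A violating $P$ would be disjoint from $P_0$ and could be added to it. $\square$

**Lemma 6.** *Let $A\in\mathcal F_i$, $|A|\ge R$, $\emptyset\ne Y\subseteq A$ and $\tau\in(0,1)$, and let $e\ge1$ be an integer. There are $i_1\le i+(e+1)\lceil1/\delta\rceil$ and a subset $A_1\in\mathcal F_{i_1}$ of $A$ with $|A_1|\ge R$ such that, for $Y_1=Y\cap A_1$,*

*(a) $|Y_1|/|A_1|^\tau\ge|Y|/|A|^\tau$;*

*(b) every object set $Z\in\mathcal F_{i_1+e}$ with $|Z\cap Y_1|\ge R$ satisfies*
$$\frac{|Z\cap Y_1|}{|Y_1|}\le\nu^\delta\Big(\frac{|Z\cap A_1|}{|A_1|}\Big)^\tau .$$

*Proof.* Start with $A_1=A$ and $i_1=i$. While some $Z$ violates (b), replace $A_1$ by $A_1\cap Z$ and increase $i_1$ by $e+1$. Each step preserves $|A_1|\ge R$ and multiplies $|Y_1|/|A_1|^\tau$ by more than $\nu^\delta$. If any step occurs, this quantity starts at no less than $R/n^\tau$, and it never exceeds $n^{1-\tau}$. Since $n/R\le\nu$, there are fewer than $1/\delta$ steps. $\square$

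The next lemma is the core of the analysis. It finds a candidate word set that overlaps a hard set heavily. The induction starts from a guessed set of words, and exchanges the exponent $\sigma_{j+1}$ for $\sigma_j$ at each step. Paying for high-degree words and walking through neighborhoods come from [Chlamtáč *et al.*, 2017; 2023], and guessing many vertices at once comes from [Bhaskara *et al.*, 2010].

**Lemma 7.** *Let $0\le j\le m$ and $A\in\mathcal F_i$, with $i+e_j\le\ell$ and $|A|\ge R$. Let $Y\subseteq A$, let $(Y,B)$ be $(m-j+1,\lambda)$-hard, and suppose that every word of $\Gamma(Y)\setminus B$ has weight at most $2^j\lambda\nu$. Then some nonempty word set $U\in\mathcal F_{i+e_j}$ satisfies*
$$\frac{\mu\big((U\cap\Gamma(Y))\setminus B\big)}{\mu(U)^{\sigma_j}}\ \ge\ \nu^{-2\delta(m-j)}\,(\lambda|Y|)^{1-\sigma_j}\Big(\frac R{|A|}\Big)^\beta.\tag{8}$$

*Proof.* We use downward induction on $j$. For $j=m$, take $Y'\subseteq Y$ of size $\min\{|Y|,R\}$ and put $U=\Gamma(Y')\setminus B\in\mathcal F_0$. By (7) and hardness, $\mu(U)>\lambda|Y'|\ge\lambda|Y|R/|A|$. This gives (8), since $0<1-\sigma_m\le\beta$.

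Let $j<m$, $\sigma=\sigma_j$ and $\tau=\sigma_{j+1}$. The symbol $\gtrsim$ hides constants and fixed powers of $\Lambda$.

[Stabilizing] Apply Lemma 6 with $e=e_{j+1}+3$, and write $s=|Y_1|$ and $a=|A_1|$. Since $\beta=(1-\sigma)\tau$, part (a) gives $s^{1-\sigma}/a^\beta\ge|Y|^{1-\sigma}/|A|^\beta$. It therefore suffices to prove (8) for $(A_1,Y_1)$.

If $s\le M$, then $U=\Gamma(Y_1)\setminus B$ lies in $\mathcal F_0$ and has weight more than $\lambda s$ by (7). This suffices because $a\ge R$. We may thus assume $s>M$, which implies $a/s\le\nu$.

[Purchasing] Let $B'=H_{4ra/(\lambda s)}(A_1)\in\mathcal B$. By (6), $\mu(B')\le\lambda s/4$. Lemma 4 gives $Y_2\subseteq Y_1$ with $|Y_2|\ge s/2$ such that $(Y_2,B\cup B')$ is $(m-j,\lambda/2)$-hard. Every $w\in\Gamma(Y_2)\setminus(B\cup B')$ satisfies
$$\frac1{2^j\lambda\nu}\le\frac{\deg_{A_1}(w)}{\mu(w)}<\frac{4ra}{\lambda s}\le\frac{4r\nu}{\lambda}.\tag{9}$$
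For large $\nu$, the two ends differ by a factor of at most $\nu^3$. These words therefore split into at most $\Lambda$ nonempty classes, in each of which the ratio lies in an interval $[D,2D)$.

[Pruning] Apply Lemma 5 to $Y_2$ and each class, with $\theta=1/(2\Lambda)$, and delete all the resulting objects. At least $s/4$ objects remain. Next, while some class meets between 1 and $R-1$ remaining objects, delete those objects. This removes at most $\Lambda(R-1)<s/8$ more. The final set $Y_3$ has at least $s/8$ objects, and each class meets either none or at least $R$ of them.

[Induction] Apply the lemma for $j+1$ to $A_1$, $Y_3$, $B\cup B'$ and $\lambda/2$. We obtain $U'\in\mathcal F_{i_1+e_{j+1}}$ such that $P'=(U'\cap\Gamma(Y_3))\setminus(B\cup B')$ satisfies
$$\frac{\mu(P')}{\mu(U')^\tau}\gtrsim G,\qquad\text{where } G=\nu^{-2\delta(m-j-1)}(\lambda s)^{1-\tau}(R/a)^\beta .$$
Choose a class $T$, with interval $[D,2D)$, such that $\mu(P'\cap T)\ge\mu(P')/\Lambda$. This class meets at least $R$ objects of $Y_3$. Hence some $P^*\subseteq T\cap\Gamma(Y_3)$ of at most $R$ words also meets at least $R$ of them.

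Put $P=(P'\cap T)\cup P^*$ and $U''=U'\cup P^*$. We claim that
$$\mu(P)/\mu(U'')^\tau\gtrsim G.\tag{10}$$
If $\mu(P^*)\le\mu(U')$, this follows from $\mu(U'')\le2\mu(U')$. Otherwise the left side is at least
$$\tfrac12\mu(P^*)^{1-\tau}\ge\tfrac12\mu(U')^{1-\tau}\ge\tfrac12\,\mu(P')/\mu(U')^\tau .$$

[Changing the exponent] Let $Z=\Gamma^{-1}\big(U''\setminus H_{2D}(A_1)\big)$. Then $Z\in\mathcal F_{i_1+e}$ and $|Z\cap A_1|\le2D\mu(U'')$. Since $Z\supseteq\Gamma^{-1}(P)$, we have $|Z\cap Y_1|\ge R$. Lemmas 5 and 6(b) now give
$$\frac{\mu(P)}{4\Lambda\,\mu(T)}\le\frac{|Z\cap Y_1|}{s}\le\nu^\delta\Big(\frac{2D\mu(U'')}{a}\Big)^\tau .$$
With (10), this yields $\mu(T)\gtrsim\nu^{-\delta}(a/D)^\tau G$.

Take $U=H_D(A_1)\in\mathcal F_{i_1+1}$, which contains $T$. By (6), $a/D\ge\mu(U)/r$. By (9), $a/D>\lambda s/(4r)$. Applying the first bound with exponent $\sigma$ and the second with exponent $\tau-\sigma>0$, we get
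$$\mu(T)\gtrsim\nu^{-\delta}\,\mu(U)^\sigma(\lambda s)^{\tau-\sigma}\,G .$$
For large $\nu$, the hidden factor is at least $\nu^{-\delta}$. Since $T\subseteq(U\cap\Gamma(Y_1))\setminus B$, this proves (8). $\square$

**Lemma 8.** *Let $K=4\nu^{\beta+2\delta m}$. Every $S\subseteq V$ satisfies*
$$\mathrm{cost}_{m+2}(S,\emptyset)\le\big(2K\lceil\log_2\nu\rceil+1\big)\,\mu(\Gamma(S)).$$

*Proof.* We first show that, if $(S,\emptyset)$ is $(m+2,\lambda)$-hard, then
$$\lambda|S|\le K\mu(\Gamma(S)).\tag{11}$$
We may assume $\mu(\Gamma(S))\le\lambda|S|/4$. The set $B$ of words in $\Gamma(S)$ that are heavier than $\lambda\nu/2$ then has fewer than $R$ members, so $B\in\mathcal B$. Lemma 4 gives $Y\subseteq S$ with $|Y|\ge|S|/2$ such that $(Y,B)$ is $(m+1,\lambda/2)$-hard. Lemma 7 with $j=0$ and $A=V$ gives
$$\mu(\Gamma(S))\ge\nu^{-2\delta m}\,\frac{\lambda|S|}4\Big(\frac Rn\Big)^\beta,$$
which implies (11).

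Now let $S$ be any nonempty set, and put $\lambda=2K\mu(\Gamma(S))/|S|$. Take an inclusion-maximal $Z\subseteq S$ with $\mathrm{cost}_{m+2}(Z,\emptyset)\le\lambda|Z|$. The remainder is empty or hard, so by (11) it has at most $|S|/2$ objects. We have thus removed half of $S$ at cost at most $2K\mu(\Gamma(S))$. After $\lceil\log_2\nu\rceil$ repetitions at most $R$ objects remain, and (7) applies to them. $\square$

**Proof of Theorem 2.** Let $X^*$ be optimal and $c^*=\mathrm{cost}_{m+2}(X^*,\emptyset)$. The value $g(X^*)$ lies between $\max_{v\in X^*}g(v)$ and $n$ times that maximum. The same holds for $c^*$ and $\max_{v\in X^*}\mu(\Gamma(v))$. Hence Algorithm 1 tries a price with
$$\frac{g(X^*)}{4c^*}\le p\le\frac{g(X^*)}{2c^*}.$$

For the resulting $X$, Lemma 3(b) gives $g(X)\ge g(X^*)-pc^*\ge g(X^*)/2$. Lemmas 3(a) and 8 then give
$$\frac{f(X)}{g(X)}\le\frac{2b+4(m+3)c^*}{g(X^*)}=O\big(\nu^{\beta+2\delta m}\log\nu\big)\cdot OPT .$$
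By the choice of $\beta$ and $\delta$, this is at most $\alpha\cdot OPT$ for large $\alpha$.

The recursion has constant depth, so the running time is $N^{O(M)}$. Finally, $M=1+O(n\log\nu/\nu)=O(1+n/\alpha^{4-\varepsilon})$. $\square$

**Corollary 1.** *Consider Red-Blue Set Cover with $n$ sets, fixed $\varepsilon\in(0,1)$, and large $\alpha$.*

*(a) There are instances with $n\le d\alpha^{4+\varepsilon}$ sets of bounded size on which degree-$d$ SoS has gap at least $\alpha$.*

*(b) If every set has a bounded number of non-target words, an $\alpha(1+\ln|O|)$-approximation can be found in time $N^{O(1+n/\alpha^{4-\varepsilon})}$.*

*Proof.* In the instance of Theorem 1, every cover of $O$ uses more than $k$ non-target words, while the pseudo-expectation covers $O$ with $rt$ of them. This gives (a).

For (b), first take all sets that have no non-target word. Then repeatedly apply Theorem 2, with $f$ the weight of the non-target words and $g$ the number of newly covered targets. When $j$ targets remain, the cost per new target is at most $\alpha/j$ times the optimum. Summing gives the harmonic bound. $\square$

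## 6 Conclusion

In this paper, we study how the approximability of the F-measure depends on the available time. For bounded width, NestRatio achieves a factor $\alpha$ with an exponent of about $n/\alpha^4$ in its running time, and the sum-of-squares hierarchy needs essentially the same degree. The constants in NestRatio are very large, so its role is to identify the trade-off rather than to replace PORM in practice. Two questions remain open. One is whether the upper bound extends to unbounded width. The other is whether the lower bound extends to all algorithms under a standard complexity assumption. Our instances do not settle this, because their underlying linear systems can be refuted by Gaussian elimination.
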